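\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pdec}{P_{\mathrm{Dec}}}
\newcommand{\hA}{\hat{A}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\bullet$}

\begin{document}
\title{A Short Proof of the Scalar Deception Bounds for
Learning-based Attacks, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khojasteh, Khina, Franceschetti, and Javidi bounded the asymptotic
probability that an attacker, who learns a scalar linear Gaussian plant
and then impersonates it, passes a variance test of tolerance $\delta$.
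Their bounds concern any measurable control policy under which the forged
readings have a constant limiting power $1/\beta$. We give a short,
self-contained derivation in the same setting. One sum-of-squares identity,
applied to both the true and the simulated plant, replaces the concentration
theorem and the martingale strong law used in the original proof. For a
uniformly distributed gain we obtain the upper bound in full, with a slightly
better denominator. We obtain the least-squares lower bound as published when
$\delta\beta\le\pi/2-1$, and otherwise with its error term multiplied by
$2(1+\delta\beta)/\pi$. A correction is unavoidable: the published lower bound
has a counterexample for every $\delta\beta>1$, and for each learning duration
the correcting factor must grow linearly in $\delta\beta$.
\end{abstract}

\section{Introduction}

A networked controller sees its plant only through the readings delivered to
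it. An attacker who sits between the two can therefore damage the plant while
reporting that all is well. The false reports may be recordings of past
behavior~\cite{mo}, or the output of an exact model of the plant~\cite{kumar}.
Khojasteh, Khina, Franceschetti, and Javidi~\cite{kkfj} introduced the
intermediate case of \emph{learning-based attacks}, in which the model must
first be estimated by eavesdropping.

The main result of~\cite{kkfj} is a pair of bounds on the deception
probability for scalar plants: a lower bound for the least-squares (LS)
attacker~\cite[Thm.~1]{kkfj}, and an upper bound for every learning
algorithm~\cite[Thm.~2]{kkfj}. The proofs import three theorems. A martingale
strong law of Lai and Wei~\cite{laiwei} reduces deception to accurate
estimation. A concentration inequality of Rantzer~\cite{rantzer} then gives
the lower bound, and the continuum Fano inequality of Duchi and
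Wainwright~\cite{dw} gives the upper bound.

This note makes two \textbf{contributions}. The first is a proof that invokes
none of these theorems and uses no martingale theory. We bound the LS error by
writing the noise energy as a sum of squares and integrating. We then observe
that the attacker's simulator is itself a controlled linear plant, and that
the cross term in the variance test is governed by the LS error of \emph{that}
plant. The same bound therefore does the work of the strong law. The upper
bound then takes one use of Jensen's inequality.

The second contribution is a correction. With learning duration $L$, test
tolerance $\delta$, and forged power $1/\beta$, the lower bound printed
in~\cite{kkfj} is
\begin{equation}\label{eq:printed}
  1-\frac{2}{(1+\delta\beta)^{L/2}}.
\end{equation}
In this generality it is false (Example~\ref{ex:lower}). We prove it for
$\delta\beta\le\pi/2-1\approx0.57$; the plot of the bound
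in~\cite[Ex.~2]{kkfj} uses $\delta\beta=0.11$. For larger values we prove it
with an extra factor whose order in $\delta\beta$ is optimal. We do not decide
whether~\eqref{eq:printed} itself holds for $\pi/2-1<\delta\beta\le1$. The
upper bound needs no correction, although the limit identity stated with it
can fail when the bound is infinite (Example~\ref{ex:tie}).

The closest earlier work on the LS error is~\cite{rantzer}, to which a
policy-independent bound of the shape~\eqref{eq:printed} is due. We have
considered that bound only as quoted in~\cite{kkfj,rangi}, and make no claim
about its original indexing or proof. Related inequalities appear
in~\cite{bercu,bt,simchowitz}. Bercu and Touati~\cite[App.~D]{bt} combine an
exponential supermartingale and H\"older's inequality with a Gaussian integral
that is bounded uniformly in the conditional mean. Simchowitz et
al.~\cite[App.~C]{simchowitz} evaluate a Chernoff bound by a backward
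recursion. Our identity is a Chernoff argument of this family, arranged so
that there is no recursion to solve and no parameter to optimize.

The information-theoretic steps are known, and are written out for
completeness. The use of Jensen's inequality is the standard entropy
inequality~\cite[App.~1]{kl}; another short route to the continuum Fano
inequality is given in~\cite{bp}. The chain-rule step is that of
Raginsky~\cite{raginsky}, as used in~\cite{kkfj}.

Sec.~\ref{sec:setup} recalls the model, Sec.~\ref{sec:results} contains the
results and their proofs, and Sec.~\ref{sec:disc} lists what remains open. The
appendix sharpens one constant.

\subsection{Notation}
We write $X_i^j=(X_i,\dots,X_j)$, which is empty if $j<i$, and $\phi$ for the
standard Gaussian density. Logarithms are to base $2$. Mutual information is
denoted by $I(\cdot\,;\cdot)$, and conditional Kullback--Leibler (KL)
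divergence by $D(\cdot\|\cdot|\cdot)$, the last argument being the law of the
conditioning variables.

\section{Problem Setup}\label{sec:setup}

The model is that of~\cite{kkfj}. The plant obeys
\[
  X_{k+1}=aX_k+U_k+W_k,
\]
where $U_0=W_0=0$ and $W_1,W_2,\dots$ are i.i.d.\ $\mathcal N(0,\sigma^2)$
with $\sigma>0$. The controller knows $a$ and receives readings $Y_k$. Its
action $U_k$ is any measurable function of $a$, $Y_1^k$, and possibly a
private random seed. Put $Z_k=(X_k,U_k)$. When the gain is a random variable
$A$, we write $\PP$ for the overall law and $\PP_a$ for the law given $A=a$.

\subsection{Learning-based Attacks}
Up to time $L$ the attacker only listens, so $Y_k=X_k$. It then computes an
estimate $\hA$ from $Z_1^L$ and possibly a seed of its own. From then on it
reports $Y_k=V_k$, where $V_L=X_L$ and
\begin{equation}\label{eq:sim}
  V_{k+1}=\hA V_k+U_k+\tW_k,\qquad k\ge L,
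\end{equation}
with $\tW_k$ i.i.d.\ $\mathcal N(0,\sigma^2)$. The gain, $X_0$, the two noise
sequences, and the two seeds are mutually independent.

\subsection{Detection}
At time $T$ the controller computes
\[
  M_T=\frac1T\sum_{k=1}^T(Y_{k+1}-aY_k-U_k)^2,
\]
and raises an alarm unless $|M_T-\sigma^2|<\delta$, where $\delta>0$.

\subsection{Performance Measures}
For $T>L$, the deception probabilities $\Pdec^{a,T}$ and $\Pdec^T$ are the
probabilities, under $\PP_a$ and $\PP$ respectively, that the attack raises no
alarm.

\section{Statement of the Results}\label{sec:results}

As in~\cite{kkfj}, we assume that for a constant $\beta\in(0,\infty)$,
\begin{equation}\label{eq:power}
  \lim_{T\to\infty}\frac1T\sum_{k=L+1}^TV_k^2=\frac1\beta
  \qquad\text{almost surely (a.s.).}
\end{equation}
The following lemma will be applied to both plants.

\begin{lemma}\label{lem:key}
Let $w_1,\dots,w_n$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ and let $x_1$ be a
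constant. For $1\le k<n$, let $x_{k+1}-w_k$ be a measurable function of
$w_1^{k-1}$. Put $S=\sum_{k=1}^nw_kx_k$ and $G=\sum_{k=1}^nx_k^2$. Then, for
every $\eps>0$,
\begin{equation}\label{eq:key}
  \PP(|S|\ge\eps G)\le2(1+\eps^2)^{-(n-1)/2}.
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. For $\theta=\pm\eps$ let
$\Delta=\theta S-\theta^2G$. The event in~\eqref{eq:key} is the union of the
two events $\{\Delta\ge0\}$. Fix $\theta$ and set
\[
  q_k=(w_k-\theta x_k)^2+\theta^2x_{k+1}^2\quad(k<n),
  \qquad q_n=(w_n-\theta x_n)^2.
\]
Expanding the squares gives
\begin{equation}\label{eq:sos}
  \sum_{k=1}^nw_k^2=\sum_{k=1}^nq_k+\theta^2x_1^2+2\Delta.
\end{equation}
Hence, on $\{\Delta\ge0\}$, the density of $w_1^n$ is at most
$\prod_k(e^{-q_k/2}/\sqrt{2\pi})$. Each $q_k$ depends only on $w_1^k$. It is a
nonnegative quadratic in $w_k$, with leading coefficient $1+\eps^2$ if $k<n$
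and $1$ if $k=n$. Integrate over $w_n,w_{n-1},\dots,w_1$, in this order. The
first integral equals $1$, and each of the others is at most
$(1+\eps^2)^{-1/2}$.
\end{proof}

\begin{remark}\label{rem:sharp}
If $n\ge2$ or $x_1\ne0$, the right side of~\eqref{eq:key} may be multiplied by
$\max\{2/\pi,\,1/(1+\eps^2)\}$. This is proved in the appendix by keeping the
term $2\Delta$ in~\eqref{eq:sos}. It is used only for the value of $\kappa$ in
Thm.~\ref{thm:lower}; without it, that theorem holds with
$\kappa=1+\delta\beta$.\fin
\end{remark}

Applying Lemma~\ref{lem:key} to the simulated plant reduces deception to
estimation.

\begin{lemma}\label{lem:test}
For any learning-based attack and any measurable policy
satisfying~\eqref{eq:power}, $M_T\to\sigma^2+(\hA-a)^2/\beta$ a.s.
Consequently,
\begin{equation}\label{eq:sandwich}
  \PP_a\bigl(|\hA-a|<\sqrt{\delta\beta}\bigr)
  \le\liminf_{T\to\infty}\Pdec^{a,T}
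  \le\limsup_{T\to\infty}\Pdec^{a,T}
  \le\PP_a\bigl(|\hA-a|\le\sqrt{\delta\beta}\bigr),
\end{equation}
and the same holds with $\PP$, $A$, $\Pdec^T$ in place of $\PP_a$, $a$,
$\Pdec^{a,T}$.
\end{lemma}

\begin{proof}
Let $S_T=\sum_{k=L}^T\tW_kV_k$ and $G_T=\sum_{k=L}^TV_k^2$.
By~\eqref{eq:sim},
\[
  TM_T=\sum_{k=1}^{L-1}W_k^2+\sum_{k=L}^T\tW_k^2
       +2(\hA-a)S_T+(\hA-a)^2G_T.
\]
Given the gain, the seeds, and $X_1^L$, the sequence $V_L^T$ with noise
$\tW_L^T$ satisfies the hypotheses of Lemma~\ref{lem:key}. So, for each
$\eta>0$,
\[
  \PP_a(|S_T|\ge\eta G_T)\le2(1+\eta^2)^{-(T-L)/2}.
\]
This is summable in $T$. The Borel--Cantelli lemma, applied with
$\eta=1,\frac12,\frac13,\dots$, gives $S_T=o(G_T)$ a.s. The limit of $M_T$ now
follows from~\eqref{eq:power} and the law of large numbers for the i.i.d.\
squared noises. Fatou's lemma, applied to the alarm event and to its
complement under either measure, gives~\eqref{eq:sandwich}.
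\end{proof}

\subsection{Lower Bound on the Deception Probability}

The LS attacker uses
\begin{equation}\label{eq:ls}
  \hA=\frac{\sum_{k=1}^{L-1}(X_{k+1}-U_k)X_k}{\sum_{k=1}^{L-1}X_k^2}.
\end{equation}
For this to be defined we need $L\ge2$, and $X_1\ne0$ a.s.\ if $L=2$. Every
later state has a density, so $X_{L-1}\ne0$ a.s.\ in all cases.

\begin{theorem}\label{thm:lower}
Suppose the attacker uses~\eqref{eq:ls} and the controller uses any measurable
policy satisfying~\eqref{eq:power}. Let
$\kappa=\max\{1,\,2(1+\delta\beta)/\pi\}$. Then
\begin{equation}\label{eq:lower}
  \lim_{T\to\infty}\Pdec^{a,T}
  =\PP_a\bigl(|\hA-a|<\sqrt{\delta\beta}\bigr)
  =\PP_a\left(\frac{\bigl|\sum_{k=1}^{L-1}W_kX_k\bigr|}
                   {\sum_{k=1}^{L-1}X_k^2}<\sqrt{\delta\beta}\right)
  \ge1-\frac{2\kappa}{(1+\delta\beta)^{L/2}}.
\end{equation}
In particular, the bound~\eqref{eq:printed} holds whenever
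$\delta\beta\le\pi/2-1$.
\end{theorem}

\begin{proof}
Substituting the plant equation in~\eqref{eq:ls} gives
$\hA-a=\sum_{k=1}^{L-1}W_kX_k/\sum_{k=1}^{L-1}X_k^2$, and hence the second
equality. Condition on $X_1$ and the controller's seed. Given also
$W_1^{L-2}$, this ratio is a nonconstant affine function of $W_{L-1}$, so it
has no atoms. The two ends of~\eqref{eq:sandwich} therefore agree, which is
the first equality. The inequality is Lemma~\ref{lem:key} with
Remark~\ref{rem:sharp}, for $n=L-1$ and $\eps=\sqrt{\delta\beta}$.
\end{proof}

The factor $\kappa$ cannot be dropped.

\begin{exmp}\label{ex:lower}
Take $a=\sigma=1$ and $\delta=\eps^2$, and let $X_0=X_1=\pm x$ with equal
probabilities, where $\eps,x>0$. Let $U_k=-(1+\eps)Y_k$ for $1\le k<L$ and
$U_k=-\hA Y_k$ for $k\ge L$. This policy is admissible, because the controller
can compute~\eqref{eq:ls} from $Y_1^L$. It gives $V_{k+1}=\tW_k$,
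so~\eqref{eq:power} holds with $\beta=1$.

For $L=2$ the limiting deception probability is $\PP(|W_1|<\eps x)$, which
tends to $0$ with $x$. Yet~\eqref{eq:printed} is positive and independent of
$x$ whenever $\delta\beta>1$. For instance, $\eps=2$ and $x=0.1$ give a
probability below $0.16$, while~\eqref{eq:printed} equals $0.6$.

Now let $L\ge2$ be arbitrary, $\eps\ge1$, and $x=1/\eps$. For $1\le k<L$ we
have $W_k=X_{k+1}+\eps X_k$, so
\[
  \hA-a=\eps+\frac{\sum_{k=1}^{L-1}X_kX_{k+1}}{\sum_{k=1}^{L-1}X_k^2}.
\]
This exceeds $\eps$ if $X_1,\dots,X_{L-1}\in(0,1/\eps]$ and $W_{L-1}>1$, since
then $X_L>0$. Given the past and $X_k\in(0,1/\eps]$, the next state lies in
the same interval exactly when $W_k$ lies in a certain subinterval of $[0,2]$
of length $1/\eps$. Hence
\[
  1-\lim_{T\to\infty}\Pdec^{a,T}
  \ge\frac12\Bigl(\frac{\phi(2)}{\eps}\Bigr)^{L-2}\PP(W_1>1)
  \ge\frac{C_L\,(1+\delta\beta)}{(1+\delta\beta)^{L/2}},
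\]
where $C_L>0$ depends only on $L$. So, for every $L$, any valid $\kappa$ must
grow at least linearly in $\delta\beta$.\fin
\end{exmp}

\subsection{Upper Bound on the Deception Probability}

We now let the gain be random and the learning algorithm arbitrary.

\begin{theorem}\label{thm:upper}
Let $A$ be uniform on $[-R,R]$. Consider any learning-based attack and any
measurable policy satisfying~\eqref{eq:power} with
$\eps:=\sqrt{\delta\beta}\le R$. Then
\begin{equation}\label{eq:upper}
  \limsup_{T\to\infty}\Pdec^T
  \le\PP(|\hA-A|\le\eps)
  \le\frac{I(A;Z_1^L)+1}{\log(1+R/\eps)}
  \le\Lambda:=\frac{I(A;Z_1^L)+1}{\log(R/\eps)},
\end{equation}
where a zero denominator gives $+\infty$. If $\PP(|\hA-A|=\eps)=0$, which is
automatic when $I(A;Z_1^L)<\infty$, then
\begin{equation}\label{eq:limit}
  \lim_{T\to\infty}\Pdec^T=\PP(|\hA-A|<\eps).
\end{equation}
If $A\to(X_k,Z_1^{k-1})\to U_k$ is a Markov chain for $1\le k\le L$, then for
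any probability kernels $\QQ_{X_k|Z_1^{k-1}}$,
\begin{equation}\label{eq:kl}
  \Lambda\le\frac{\sum_{k=1}^LD_k+1}{\log(R/\eps)},\qquad
  D_k:=D\bigl(\PP_{X_k|Z_1^{k-1},A}\,\big\|\,\QQ_{X_k|Z_1^{k-1}}
        \,\big|\,\PP_{Z_1^{k-1},A}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:test} gives the first inequality in~\eqref{eq:upper}, and it
gives~\eqref{eq:limit} when $\PP(|\hA-A|=\eps)=0$. The last inequality
in~\eqref{eq:upper} is clear, and so is the middle one if
$I:=I(A;Z_1^L)=\infty$.

Suppose $I<\infty$. Then the law of $(A,Z_1^L)$ has a density $\ell$ with
respect to the product of its marginals, and $I=\EE\log\ell$. Since $\hA$ is
generated from $Z_1^L$ and an independent seed, $\ell$ is also the density of
the law of $(A,Z_1^L,\hA)$ with respect to
$\PP'=\PP_A\times\PP_{Z_1^L,\hA}$. Under $\PP'$ the gain is uniform and
independent of $\hA$. So the event $\{|\hA-A|=\eps\}$ is null under $\PP'$,
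hence under $\PP$, and the event $B=\{|\hA-A|\le\eps\}$ has
$\PP'(B)\le\eps/R$. With $g=1+(R/\eps)\mathbf 1_B$, Jensen's inequality gives
\[
  \PP(B)\log(1+R/\eps)-I
  =\EE\log\frac g\ell
  \le\log\EE\frac g\ell
  \le\log\EE_{\PP'}g\le1.
\]
This completes the proof of~\eqref{eq:upper}.

For~\eqref{eq:kl}, the chain rule and the Markov condition give
$I=\sum_{k=1}^LI(A;X_k|Z_1^{k-1})$. The $k$th term is at most $D_k$, because
the chain rule for KL divergence gives, in $[0,\infty]$,
\[
  D_k=I(A;X_k|Z_1^{k-1})
  +D\bigl(\PP_{X_k|Z_1^{k-1}}\,\big\|\,\QQ_{X_k|Z_1^{k-1}}
          \,\big|\,\PP_{Z_1^{k-1}}\bigr).\qedhere
\]
\end{proof}

In~\cite{kkfj}, the identity~\eqref{eq:limit} is stated without a condition.
It can fail in the degenerate case $I(A;Z_1^L)=\infty$, where the upper bound
says nothing.

\begin{exmp}\label{ex:tie}
Take $L=2$, $\sigma=1$, and $\delta=\eps^2$ with $0<\eps\le R$. Let $U_1=A$,
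$\hA=U_1+\eps$, and $U_k=-(A+\eps)Y_k$ for $k\ge2$. Then $V_{k+1}=\tW_k$ and
$\beta=1$, and the right side of~\eqref{eq:limit} is $0$. For $k\ge3$ the
squared residuals are $(\tW_k+\eps\tW_{k-1})^2$. They form a stationary
$1$-dependent sequence with mean $1+\delta$ and long-run variance
$2(1+\delta)^2+4\delta>0$. The central limit theorem for such
sequences~\cite{hr} says that $\sqrt T(M_T-1-\delta)$ converges in law to a
centered Gaussian with this variance. Hence $\Pdec^T\to1/2$.\fin
\end{exmp}

\section{Discussion and Future Work}\label{sec:disc}

\subsection{The Exact Range of the Published Lower Bound}
As a statement about all learning durations and policies,
\eqref{eq:printed} is true for $\delta\beta\le\pi/2-1$ and false for
$\delta\beta>1$. Replacing $2/\pi$ by $1/2$ in Remark~\ref{rem:sharp} would
close the gap. We have not proved that this is possible.

\subsection{Vector and Nonlinear Plants}
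We have not treated the vector and nonlinear extensions in~\cite{kkfj}.
Lemma~\ref{lem:key} uses the fact that a scalar estimate can err in only two
directions. It would be interesting to find an equally direct argument for a
matrix gain.

\appendices
\section{Proof of Remark~\ref{rem:sharp}}

Keep the notation of the proof of Lemma~\ref{lem:key}. Put $c=1+\eps^2$ and
$\rho=\eps/\sqrt c$, so that $1-\rho^2=1/c$. If $n=1$ and $x_1\ne0$, then
$\Delta$ is Gaussian with negative mean, and $\PP(\Delta\ge0)\le1/2\le2/\pi$.

Let $n\ge2$. For $k<n$, completing the square gives $q_k\ge c(w_k-\mu_k)^2$,
where $\mu_k$ depends only on $w_1^{k-1}$. Let $\PP^*$ be the law under which
the variables $\sqrt c\,(w_k-\mu_k)$, $k<n$, and $w_n-\theta x_n$ are i.i.d.\
standard Gaussian. Its density is
$\phi(w_n-\theta x_n)\prod_{k<n}\sqrt c\,\phi(\sqrt c\,(w_k-\mu_k))$,
so~\eqref{eq:sos} gives
\begin{equation}\label{eq:tilt}
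  \PP(\Delta\ge0)\le c^{-(n-1)/2}\,
  \EE^*\bigl[e^{-\Delta}\mathbf 1_{\{\Delta\ge0\}}\bigr].
\end{equation}

Call the last two of these variables $\zeta=\sqrt c\,(w_{n-1}-\mu_{n-1})$ and
$\xi=w_n-\theta x_n$. Recall that $\Delta=\theta\sum_kx_k(w_k-\theta x_k)$,
and that $x_{n-1}$ and $x_n-w_{n-1}$ depend only on $w_1^{n-2}$. Thus, given
$w_1^{n-2}$ and $\xi$, the variable $\Delta$ is affine in $\zeta$ with slope
$\pm\rho(x_{n-1}+\xi)$.

Among intervals of a given length, a Gaussian law gives the most mass to the
one centered at its mean (the elementary one-dimensional case
of~\cite{anderson}). Apply this first to $\zeta$ given $(w_1^{n-2},\xi)$, and
then to $\xi$ given $(w_1^{n-2},\zeta)$. For $u>0$ we get
\[
  \PP^*(0\le\Delta\le u)
  \le\PP^*\bigl(2\rho\,|(x_{n-1}+\xi)\zeta|\le u\bigr)
  \le\PP^*\bigl(2\rho\,|\xi\zeta|\le u\bigr).
\]
Multiplying by $e^{-u}$ and integrating over $u>0$ shows that the expectation
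in~\eqref{eq:tilt} is at most $h(\rho)$, where
$h(r)=\EE^*e^{-2r|\xi\zeta|}$.

The function $h$ is convex and decreasing on $[0,\infty)$, with $h(0)=1$ and
\[
  h(1/2)=\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-(s+t)^2/2}\,ds\,dt
        =\frac2\pi\int_0^\infty v\,e^{-v^2/2}\,dv=\frac2\pi.
\]
So $h(\rho)\le2/\pi$ if $\rho\ge1/2$. The convex function $h(r)+r^2$ is at
most $1$ at $r=0$ and at $r=1/2$, hence on all of $[0,1/2]$. So
$h(\rho)\le1-\rho^2=1/c$ if $\rho\le1/2$. In both cases
$h(\rho)\le\max\{2/\pi,1/c\}$, and adding~\eqref{eq:tilt} over
$\theta=\pm\eps$ proves the claim.\qed

\end{document}
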